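# NEWTON'S METHOD UNDER CENTERED CONDITIONS: CONVERGENCE NEAR THE SOLVABILITY THRESHOLD

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study Newton's method under the hypotheses of a 1999 theorem of Argyros: $a$ bounds the first step, $b$ bounds the normalized second derivative at the starting point, and $c,d$ are center-Lipschitz constants of the first two derivatives. The optimal criterion is known for $d\le 2c(c-b)$. For larger $d$, solvability has an explicit threshold $\bar a$. In that range we prove that, for each $0<p<2$ and all sufficiently small $d/c^2$, the method converges in every Banach space if $a\le(1-(d/c^2)^p)\bar a$. When $b=c$, the usual majorizing sequences require a margin linear in $d/c^2$. On the real line, $a\le\bar a$ guarantees convergence if and only if $d\le 3c^2+c\sqrt{9c^2+(c-b)^2}$.

*Mathematics Subject Classification*: 65J15, 47J25, 60J80.

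*Key words and phrases*: Newton's method, Banach space, Kantorovich hypothesis, center-Lipschitz condition, Horton–Strahler number.

## 1. Introduction

Let $E_1,E_2$ be Banach spaces, let $D\subseteq E_1$ be open and convex, and let $F:D\to E_2$ be twice Fréchet differentiable. We ask when Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0)\tag{1}$$

converges to a zero $x^*$ of $F$. Write $U(x,r)$ for an open ball. Throughout, $\Gamma=F'(x_0)^{-1}$ exists, $c,d>0$, $U(x_0,1/c)\subseteq D$, and for $x\in D$,

$$\|\Gamma F(x_0)\|\le a,\qquad \|\Gamma F''(x_0)\|\le b,\tag{2}$$

$$\|\Gamma[F'(x)-F'(x_0)]\|\le c\|x-x_0\|,\tag{3}$$

$$\|\Gamma[F''(x)-F''(x_0)]\|\le d\|x-x_0\|.\tag{4}$$

Since (3) implies $\|\Gamma F''(x_0)\|\le c$, we take $b\le c$. Each of the following conditions ensures convergence.

CONDITION A (Kantorovich [13]). $2al\le1$, where $l$ is a Lipschitz constant of $\Gamma F'$ and $c\le l$.

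CONDITION B (Argyros [2, Theorem 2.3], in its main form). $2a\max\{c,b+2ad\}\le1$.

CONDITION C (Gutiérrez [10]; see also [9], [11]). The cubic $a-t+bt^2/2+dt^3/6$ has a positive zero.

Condition B implies Condition C. If $d\le2c(c-b)$, Condition C is optimal, because the cubic itself satisfies (2)–(4) on $(-1/c,1/c)$. We therefore assume from now on that

$$d\ge2c(c-b),\qquad\text{and put}\qquad \bar a=\frac1{2c}+\frac{2(c-b)^3}{3d^2},\qquad \varepsilon=\frac d{c^2}.\tag{5}$$

A zero exists if $a<\bar a$ and need not exist if $a>\bar a$ (Lemma 2.1).

Later work [3]–[6] obtains finer majorizing sequences by using a centered condition for the inverses and a larger constant for the residuals. For $b=c$, such sequences still stop short of $\bar a$ by a relative margin of order at least $\varepsilon$ as $\varepsilon\to0$ (Remark 3.2). Criteria based on (3) alone, such as $ca\le3-2\sqrt2$ in [7], stay far from $\bar a$.

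EXAMPLE 1.1. Let $x_0=0$ and $F(x)=x-0.49-\int_0^xt\cos3t\,dt$ on $\mathbb R$. Then (2)–(4) hold with $a=0.49$, $b=c=1$, $d=6$. Evaluating $F''$ at $\pi/6$ shows that necessarily $l\ge\pi/2$ and $d>4$. Conditions A, B and C all fail, although $a<\bar a=1/2$.

We prove convergence under either of two new conditions.

CONDITION D. For some $p\in(0,2)$ we have $\varepsilon\le\varepsilon_p$ and $a\le(1-\varepsilon^p)\bar a$. Here $\varepsilon_p>0$ is a small constant depending only on $p$.

CONDITION E. $E_1=E_2=\mathbb R$, $\overline U(x_0,1/c)\subseteq D$, $a\le\bar a$, and $d\le3c^2+c\sqrt{9c^2+(c-b)^2}$.

Condition D is the main result. It reduces the margin from order $\varepsilon$ to $\varepsilon^{2-o(1)}$ in all Banach spaces. In Condition E, the bounds on $a$ and $d$ are both best possible.

For Condition D we expand the iterates of a quadratic model over trees. Estimating each tree separately would lose a factor $1+O(\varepsilon)$ at every vertex. We show that most parts of a tree can be summed before taking norms, and that their sums are controlled by (3).

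The description of Newton iterates by Horton–Strahler numbers is known [8], [15]. The first part of Lemma 2.5 is in the spirit of the bivariate uniqueness method [1] and of Khanfir's work on these numbers [14]. Its second part uses the standard decomposition of a branching tree along a spine. For Condition E we use the classical principle that excluding two-cycles forces convergence on the line; see [12].

## 2. Convergence analysis

Replacing $F$ by $x\mapsto c\,\Gamma F(x_0+x/c)$, we assume in all proofs that $x_0=0$, $F'(0)=I$, $c=1$ and $d=\varepsilon$. Put $\tau=2(1-b)/d\le1$ and

$$\omega(t)=\min\{t,\ bt+dt^2/2\}=t-\tfrac d2\,t(\tau-t)_+ .$$

Then $\|I-F'(x)\|\le\omega(\|x\|)$, and

$$\bar a=\int_0^1(1-\omega),\qquad 1-t\le1-\omega(t)\le(1+\varepsilon)(1-t)\quad(0\le t\le1).\tag{6}$$

The first lemma is of a standard kind; compare [16].

LEMMA 2.1. *If $a<\bar a$, let $r_1<1<r_2$ be the nonnegative solutions of $\int_0^r(1-\omega)=a$. Then $F$ has a zero $x^*$ with $\|x^*\|\le r_1$, and no other zero in $D\cap U(0,r_2)$. If $a>\bar a$, some real function satisfying (2)–(4) has no zero.*

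*Proof.* The map $x-F(x)$ is a contraction of $\overline U(0,r_1)$ into itself. Any zero $x$ satisfies $\|x\|\le a+\int_0^{\|x\|}\omega$, which excludes $r_1<\|x\|<r_2$.

Let $\gamma>0$. If $\tau>0$, lower $\omega'$ on a short interval to the left of $\tau$ so as to remove its jump. This gives an odd $C^1$ function $\omega_\gamma$ with $\omega-\gamma\le\omega_\gamma\le\omega$ and $b\le\omega_\gamma'(t)\le b+dt$ for $t\ge0$, and with $\omega_\gamma'=1$ on $[\tau,\infty)$. The function

$$F_\gamma(x)=x-a-\int_0^x\omega_\gamma\tag{7}$$

satisfies (2)–(4). It is negative everywhere if $a>\bar a$ and $\gamma$ is small. ∎

In Lemmas 2.2–2.6, $p\in(0,2)$ is fixed and $\varepsilon$ is sufficiently small in terms of $p$. Constants in $O(\cdot)$ are absolute. We assume

$$\varepsilon^{p/2}\le\Delta\le\tfrac12,\qquad h_1=1-\Delta^2,\qquad a=h_1\bar a,$$

and write $\Delta_h=\sqrt{1-h}$ and $\ell=\log(1/\varepsilon)$. Let $N$ be the least integer with $2^N\Delta\ge8$. Thus $2^N\le16\varepsilon^{-p/2}$ and $N=O(\ell)$.

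Our quadratic model is

$$Q(x)=F'(x^*)(x-x^*)+\tfrac12F''(0)(x-x^*)^2 .$$

By (4), for $\|x\|<1$,

$$\|Q(x)-F(x)\|\le\tfrac\varepsilon2\|x-x^*\|^2,\qquad\|Q'(x)-F'(x)\|\le\varepsilon\|x-x^*\|.\tag{8}$$

Put $u=-Q'(0)^{-1}Q(0)/h_1$ and $B=-Q'(0)^{-1}F''(0)$. Then $\|u\|\le\frac12+O(\varepsilon)$ and $\|B\|\le1+O(\varepsilon)$. We write $Bx$ for the operator $B(x,\cdot)$.

LEMMA 2.2. *For $0\le h\le h_1$ the equation*

$$x=hu+\tfrac12B(x,x)\tag{9}$$

*has a solution $z_h$, with $z_{h_1}=x^*$, such that*

$$\|z_h\|\le1-\Delta_h+\eta,\qquad\|(I-Bz_h)^{-1}\|\le e^\eta/\Delta_h,\qquad\text{where }\eta=O(\varepsilon).\tag{10}$$

*Proof.* Put $\lambda=1-h/h_1=O(\Delta_h^2)$. Equation (9) says that $Q(x)=\lambda Q(0)$.

Apply Lemma 2.1 to $F-\lambda F(0)$, with $h\bar a$ in place of $a$. By (6), we get $\xi$ with $F(\xi)=\lambda F(0)$ and $1-\|\xi\|\ge(1-O(\varepsilon))\Delta_h$. Integrating (3) between $\xi$ and $x^*$ gives

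$$\|F(\xi)\|\ge\tfrac12(1-\|\xi\|)\|\xi-x^*\|,$$

so $\|\xi-x^*\|=O(\Delta_h)$. Now (8) yields

$$\|Q(\xi)-\lambda Q(0)\|=O(\varepsilon\Delta_h^2),\qquad\|Q'(\xi)^{-1}\|\le(1+O(\varepsilon))/\Delta_h .$$

Since $\|Q''\|\le1$, Kantorovich's theorem at $\xi$ gives a solution $z_h$ within $O(\varepsilon\Delta_h)$ of $\xi$. For $h=h_1$ this solution is $\xi=x^*$. Finally, (10) follows from the Banach lemma and $I-Bz_h=Q'(0)^{-1}Q'(z_h)$. ∎

Until the end of Lemma 2.6 we multiply the norm by $\max\{1,\|B\|\}$. After enlarging $\eta=O(\varepsilon)$, we have (10), $\|B\|\le1$, $\|u\|\le e^\eta/2$ and $\eta\ge\varepsilon$.

Let $y_n=y_n(h)$ be the Newton iterates for (9) from $y_0=0$. Put $s_n=y_{n+1}-y_n$ and $R_n=(I-By_n)^{-1}$. Then

$$s_0=hu,\qquad s_n=B(y_n,s_n)+\tfrac12B(s_{n-1},s_{n-1}),\tag{11}$$

$$z_h-y_{n+1}=\tfrac12R_nB(z_h-y_n,z_h-y_n).\tag{12}$$

For the scalar equation $t=h/2+t^2/2$, $0\le h\le1$, denote the iterates by $1-\delta_n(h)$ and the steps by $\sigma_n(h)$. From $\delta_0=1$ and $\delta_{n+1}=(\delta_n^2+\Delta_h^2)/(2\delta_n)$ we get

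$$\delta_n\ge2^{-n},\qquad0\le\delta_n-\Delta_h\le2^{-n},\qquad\sigma_n\le2^{-n-1},\qquad\delta_{n+1}^2=\Delta_h^2+\sigma_n^2.\tag{13}$$

Also $\delta_n(0)=1$ and $\delta_n(1)=2^{-n}$.

Let $\mathcal I(k,A)$ be the following assertion:

$$R_n(h)\text{ exists and }\|R_n(h)\|\le\frac1{\delta_n(h)-A}\qquad(n\le k,\ 0\le h\le h_1).$$

Clearly $\mathcal I(0,\eta)$ holds. Call $(k,A)$ *admissible* if $k\le N$ and $\eta\le A\le\varepsilon^{(2+p)/4}$. In that case

$$2^NA\le16\,\varepsilon^{(2-p)/4},\tag{14}$$

which remains small after multiplication by any factor $e^{o(\ell)}$.

LEMMA 2.3. *Let $(k,A)$ be admissible and assume $\mathcal I(k,A)$. Then for $n\le k$ and $h\le h_1$,*

$$\|s_n\|\le\sigma_n+(2n+1)A,\qquad\|z_h-y_n\|\le2^{-n}\exp(-2^{n-1}\Delta_h),\tag{15}$$

*and $\mathcal I(k+1,(k+1)^2A)$ holds. If $2^k\Delta_h\ge\ell^2/2$, then all the iterates $y_n(h)$ exist, and*

$$\|z_h-y_n\|\le\varepsilon^3,\qquad\|R_n\|\le e^{2\eta}/\delta_n\qquad(n\ge k).\tag{16}$$

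*Proof.* We have $\|R_n\|\le\exp(2^{n+1}A)/\delta_n$. Induction in (11) gives $\|s_n\|\le\sigma_n\exp(2^n(2n+1)A)$. With (13) and (14), this proves the first bound in (15).

By (12), the numbers $\alpha_n=2^n\|z_h-y_n\|$ satisfy $\alpha_{n+1}\le\exp(2^{n+1}A)\alpha_n^2$. Hence $\alpha_n\le\exp(2^n((n+1)A-\Delta_h))$, which gives the second bound.

Summing the steps gives $\|y_{k+1}\|\le1-\delta_{k+1}+(k+1)^2A$. The Banach lemma then yields $\mathcal I(k+1,(k+1)^2A)$.

If $2^k\Delta_h\ge\ell^2/2$, then (15) and its scalar case show that $\|z_h-y_k\|\le\varepsilon^3$ and that $\delta_n-\Delta_h\le\varepsilon^3$ for $n\ge k$. Whenever $n\ge k$ and $\|z_h-y_n\|\le\varepsilon^3$, we have

$$\|R_n\|\le(e^{-\eta}\Delta_h-\varepsilon^3)^{-1}\le e^{2\eta}/\delta_n,$$

because $\eta,\Delta_h\ge\varepsilon$. By (12), the bound $\varepsilon^3$ then persists at the next step. ∎

The next three lemmas allow us to advance many steps at once with little increase in $A$. Put

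$$j=\lceil2\log_2\ell\rceil,\qquad J=\lceil\ell^{1/2}\rceil,\qquad\kappa=\lceil\ell^{1/8}\rceil .$$

Assume $\mathcal I(k,A)$ for an admissible pair with $k\ge j$. Set $m=k-j$ and choose $g\in[0,1]$ with $\delta_k(g)=2^{-m}$. By (13), $2^k\Delta_g\ge2^j-1\ge\ell^2/2$. Thus (16) holds for all $h\le\min\{g,h_1\}$. To treat the remaining values of $h$, suppose that $g<h_1$.

Write $i*i'=\max\{i,i'\}$ if $i\ne i'$, and $i*i=i+1$. A *tree* will be a finite rooted ordered tree in which each vertex has zero or two children and carries a *label*. The label consists of a finite, possibly empty, word $w=(l_1,\dots,l_r)$ over $\{0,\dots,k-1\}$ and, at a leaf, a starting value $0$ or $k$.

Define the *level* $S(v)$ of a vertex as follows. Its input is the starting value if $v$ is a leaf, and $S(v')*S(v'')$ if $v$ has children $v',v''$. Apply $*\,l_1,\dots,*\,l_r$ successively to the input. Levels do not decrease towards the root. Since all letters are below $k$,

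$$\text{a word fixes inputs }\ge k\text{ and sends inputs }\le k\text{ to levels }\le k.\tag{17}$$

Define also $T(v)=m$ at leaves and $T(v)=T(v')*T(v'')$ elsewhere. Thus $T-m$ is the Horton–Strahler number, which does not depend on the labels.

Finally, put

$$M_w=Bs_{l_r}(g)\cdots Bs_{l_1}(g),\qquad f_0=(h-g)u,\qquad f_k=\tfrac12B(s_{k-1}(g),s_{k-1}(g)).$$

Let $V(v)=M_wf_i$ at a leaf with starting value $i$, and $V(v)=\frac12M_wB(V(v'),V(v''))$ elsewhere. For a whole tree, $S,T,V$ denote the values at the root.

The numbers $\pi(w)=2^{-m}\prod_i\sigma_{l_i}(g)$ sum to $1$ over all words. For $g\le h\le1$, give each label a weight

$$W_h=\begin{cases}\frac12\pi(w)&\text{at an internal vertex,}\\ \frac12\pi(w)4^m(h-g)&\text{at a leaf starting at }0,\\ \frac12\pi(w)4^m\sigma_{k-1}(g)^2&\text{at a leaf starting at }k.\end{cases}$$

By (13), the leaf weights sum to $1/2$ when $h=1$. So $\prod_vW_1(v)$ is the law $\mathbb P$ of a critical binary Galton–Watson tree with independent labels. Put $q_t=2^{m-t}$.

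LEMMA 2.4. *Let $n\ge k$ and $g\le h\le h_1$. If $R_i(h)$ exists for $i<n$, then*

$$y_n(h)-y_k(g)=\sum_{S<n}V,\tag{18}$$

*provided this sum over trees converges absolutely. Moreover,*

$$\sum_{S<n}\prod_vW_h(v)=1-2^m\delta_n(h).\tag{19}$$

*We have $\mathbb P(S\ge t)=q_t$ for $t\ge k$, and $\mathbb P(T\ge t)=q_t$ for $t\ge m$.*

*Proof.* For $i<n$ let $Y_i=\sum_{S=i}V$. Let $\tilde s_i=s_i(g)$ for $i<k$ and $\tilde s_i=0$ otherwise, and let $f_i=0$ for $i\ne0,k$. Removing the last letter of the root word, when there is one, gives

$$Y_i=f_i+\sum_{l*l'=i}\Big(B(\tilde s_l,Y_{l'})+\tfrac12B(Y_l,Y_{l'})\Big).$$

Combining this with (11) for the parameter $g$, we find that $X_i=\tilde s_i+Y_i$ satisfies

$$X_i=hu\,\mathbf 1_{i=0}+\tfrac12\sum_{l*l'=i}B(X_l,X_{l'}).$$

This is (11) for the parameter $h$. So $X_i=s_i(h)$ by induction, which proves (18).

In the scalar case $V=2^{-m}\prod_vW_h(v)$, and the argument works for all $h\in[g,1]$. This gives (19) and, for $h=1$, the law of $S$. The numbers $\mathbb P(T=m+i)$ satisfy the scalar recursion (11) with $h=1$, which gives the law of $T$. ∎

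We now describe which labels must be read to verify that $S<n$. Of two siblings, call the one with smaller $T$ *light* and the other *heavy*. In a tie, the left one is light.

Put $K=k+\kappa^3$. Given a tree with $S<n$ and $n>K$, assign true statements $(\le t)$ or $(=t)$ about the levels of its vertices. We call $t$ the *threshold*. The root receives $(\le n-1)$. An internal vertex with threshold $t>K$ passes statements to its children by these rules.

- From $(\le t)$: if the light child has level below $t$, it receives $(\le t-1)$ and the heavy child receives $(\le t)$. Otherwise the light child receives $(=t)$ and the heavy child receives $(\le t-1)$.
- From $(=t)$: if both children have level $t-1$, both receive $(=t-1)$. Otherwise the child of level $t$ receives $(=t)$ and the other receives $(\le t-1)$.

Vertices with threshold $K$ are *terminal*. They and their descendants are *inspected*. If $n\le K$, all vertices are declared inspected.

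Changing the labels of uninspected vertices preserves every assigned statement, by (17) and induction from the leaves. The alternatives in each rule are exclusive, so the assignment is preserved too. Hence **the trees with $S<n$ split into classes, within each of which the shape and the inspected labels are fixed and all other labels vary freely.**

LEMMA 2.5. (i) *For $t\ge k$,*

$$\mathbb P(S\ge t>T)=\mathbb P(T\ge t>S)\le\frac{2q_t}{t-k+2}.$$

(ii) *Let $K<n\le k+J$ and fix a tree with root $v_0$. Add successive ancestors $v_1,v_2,\dots$, choosing independently each word with law $\pi$, each sibling tree with law $\mathbb P$, and each side by a fair coin. Let $\mathcal E_r$ be the event that the tree rooted at $v_r$ has $S<n$ and has $v_0$ as a terminal vertex. Then*

$$\sum_{r\ge0}\mathbb P(\mathcal E_r)\le\exp\big(O(\ell^{3/8}\log\ell)\big).$$

*Proof.* (i) The two probabilities agree by Lemma 2.4. Denote them by $\theta_tq_t$, so that $\theta_t\le1$. Put

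$$\rho_t=\mathbb P(\max\{S,T\}\ge t)=(1+\theta_t)q_t,\qquad\alpha=\mathbb P(S=t>T),\qquad\alpha'=\mathbb P(T=t>S).$$

By (17), a leaf always has $\max\{S,T\}\le t$. An internal vertex has this property exactly when both children have it, they do not both have $S=t$, and they do not both have $T=t$. Thus

$$1-\rho_{t+1}=\tfrac12+\tfrac12\big[(1-\rho_{t+1})^2-(\rho_t-\rho_{t+1})^2+2\alpha\alpha'\big].$$

This simplifies to $\rho_{t+1}=\rho_t/2-\alpha\alpha'/\rho_t$. Hence $\theta_{t+1}\le\theta_t-\alpha\alpha'/q_t^2$.

Let $G=\mathbb P(S>t>T)$. On this event both children have $T<t$, and either one has $S>t$ or both have $S=t$. So $G\le(1-q_t)G+\alpha^2/2$. Since $\alpha\le q_t/2$, we get $G\le\alpha/4$, and therefore $\alpha\ge\frac45\theta_tq_t$. The same argument applies to $\alpha'$. It follows that $\theta_{t+1}\le\theta_t-\theta_t^2/2$, which proves (i).

(ii) A *state* of a vertex $v$ on the path consists of a statement with threshold $t\ge K$ together with the value $T(v)$. Its *slack* is $\nu=(t-T(v))_+$. Let $(X,Y)$ be the values of $(S,T)$ at the sibling of $v$. The parent has $T$-value $T(v)*Y$, and the rules allow only the following transitions.

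| Statement at $v$ | Statement at the parent | Necessary condition |
|---|---|---|
| $\le t$ | $\le t$ | $v$ heavy and $X<t$ |
| $\le t$ | $\le t+1$ | $X=t+1$, or $v$ light and $X\le t$ |
| $\le t$ | $=t+1$ | $X=t+1$ |
| $=t$ | $=t$ | $X<t$ |
| $=t$ | $\le t$ | $v$ light and $X<t$ |
| $=t$ | $=t+1$ | $X=t$ |

For $\mu\in[1,2]$ to be chosen, give a state the potential $\Psi=\mu^t\kappa^{2\nu+1}$ if its statement is $(\le t)$, and $\Psi=\mu^t\kappa^{2\nu}$ if it is $(=t)$. We estimate the expected sum of the ratios $\Psi(\text{parent})/\Psi(v)$ over all allowed transitions. Put $q=q_{t-\nu}\ge q_t$.

Call the sibling *regular* if $X,Y$ are both below $t$, both equal to $t$, or both above $t$. By (i), it is irregular with probability $O(q_t/\kappa^3)$. Every ratio is at most $2\kappa^2$, so irregular siblings contribute $O(q/\kappa)$.

A regular sibling with $Y<t-\nu$ makes $v$ heavy and leaves the state unchanged. Such siblings contribute at most $1-q$. For the other regular siblings there are two cases.

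*Case $\nu=0$.* Every allowed transition leads to slack zero.

- From $(\le t)$, reaching $(\le t+1)$ requires either $X=t+1$, or $Y=t$ with $v$ on the left. These events have total probability at most $q/2$, and the ratio is $\mu$.
- From $(\le t)$, reaching $(=t+1)$ has probability at most $q/4$ and ratio $\mu/\kappa$.
- From $(=t)$, the only transition requires $X=t$. It has probability at most $q/2$ and ratio $\mu$.

*Case $\nu>0$.* Here $Y\ge T(v)$, an event of probability $q$, and $T$ increases. Transitions that lower the slack have ratio $O(1/\kappa)$. Otherwise both $t$ and $T$ increase by exactly one. This forces $Y\in\{T(v),T(v)+1\}$, and hence $X\le t$ by regularity.

- From $(\le t)$, the vertex $v$ must then be light. So either $Y=T(v)+1$, or $Y=T(v)$ with $v$ on the left.
- From $(=t)$, we need $X=Y=t$, so $Y=T(v)+1$.

In both situations the probability is at most $q/2$ and the ratio is $\mu$.

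Altogether the expected sum is at most $1-q+\mu q/2+Cq/\kappa$, with $C$ absolute. Choose $\mu=2-2C/\kappa$, so that this equals $1$. By independence, the expected sum of the final potentials over all allowed sequences of $r$ transitions is at most the initial potential.

On $\mathcal E_r$ there is such a sequence from threshold $K$ to threshold $n-1$. There are two possible initial statements, and the initial slack is at most $K-m$. Therefore

$$\mathbb P(\mathcal E_r)\le2\kappa^{2(K-m)+1}\mu^{-(n-1-K)}.$$

Also $\mathbb P(\mathcal E_r)\le(1-q_n)^r$, since every sibling must have $S<n$. Use the first bound for $r<n/q_n$ and the second for the remaining $r$. This gives

$$\sum_r\mathbb P(\mathcal E_r)\le1+2n(2\kappa^2)^{K-m+1}(2/\mu)^J .$$

Since $K-m=j+\kappa^3$ and $J/\kappa$ are both $O(\ell^{3/8})$, and $n=O(\ell)$, assertion (ii) follows. ∎

LEMMA 2.6. *The assertion $\mathcal I(N,A)$ holds for some $A$ with $\eta\le A\le\varepsilon\exp(O(\ell^{9/10}))$.*

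*Proof.* Put $A_0=\varepsilon\exp(\ell^{3/5})$. Since $(j!)^2\eta\le A_0$, repeated use of Lemma 2.3 gives $\mathcal I(\min\{j,N\},A_0)$. We shall show that, for admissible $(k,A)$ with $k\ge j$ and $A\ge A_0$,

$$\mathcal I(k,A)\ \Longrightarrow\ \mathcal I\big(\min\{k+J,N\},\,A\exp(\ell^{2/5})\big).\tag{20}$$

Then $O(\ell^{1/2})$ applications of (20) prove the lemma, and all the pairs that occur are admissible.

By (16), we need only consider $g<h\le h_1$. We proceed by induction on $n$, where $k<n\le\min\{k+J,N\}$.

*Step 1: summing within classes.* The quantity $2^m\|V\|$ is at most a product of vertex factors. These are $\frac12\,2^{-m}\|M_w\|$ at internal vertices and $2^{-m}\|M_w\|\,4^m\|f_i\|$ at leaves. By (15),

$$2^{-m}\|M_w\|\le2^{-m}\prod_i\big(\sigma_{l_i}(g)+(2l_i+1)A\big).$$

The right side is at least $\pi(w)$, and its sum over all words is $(1-2^mk^2A)^{-1}$. Moreover,

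$$4^m\|f_0\|\le\tfrac12\,4^m(h-g)+O(\varepsilon),\qquad4^m\|f_k\|=O(\varepsilon).$$

The second estimate follows from $f_k=(I-By_k(g))s_k(g)$, (16), and $2^{-m}\ge\Delta_g\ge\varepsilon$. Thus each vertex factor is at most $W_h+e_2$, where $e_2\ge0$ is a function of the label with total mass $O(2^mk^2A)$.

At uninspected vertices we sum over the labels before taking norms, as the class decomposition permits. By multilinearity, this replaces $f_i$ by $f_0+f_k$, and $M_w$ by $\sum_wM_w=R_k(g)$. By (16), $2^{-m}\|R_k(g)\|\le e^{2\eta}$. The resulting factor is therefore at most the sum of $W_h+e_1$ over the possible labels of that vertex, where $e_1=C'\varepsilon W_1$ and $C'$ is absolute. Hence

$$2^m\Big\|\sum_{S<n}V\Big\|\le\sum_{S<n}\prod_v\big(W_h(v)+e_1(v)+\mathbf 1_{v\text{ inspected}}\,e_2(v)\big).\tag{21}$$

Absolute convergence is verified in Step 3.

*Step 2: a generating function bound.* Let $e\ge0$ be a function of the label with total mass at most $\beta$, and let $t\ge k$. Write

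$$\sum_{S<t}\prod_v\big(W_1(v)+xe(v)\big)=1-q_t+\sum_{i\ge1}c_ix^i .$$

Take $x=q_t^2/(2\beta)$, and let $Z_r$ be the contribution to $\sum_{i\ge1}c_ix^i$ from trees of height below $r$. Then $Z_0=0$. If $Z_r\le q_t$, decomposition at the root gives

$$Z_{r+1}\le x\beta+(1-q_t)Z_r+\tfrac12Z_r^2\le q_t .$$

So $\sum_{i\ge1}c_ix^i\le q_t$. In particular,

$$c_1\le\frac{2\beta}{q_t},\qquad\text{and}\qquad\sum_{i\ge2}c_i\le\frac{4\beta^2}{q_t^3}\quad\text{if }2\beta\le q_t^2.\tag{22}$$

*Step 3: expanding (21).* Let $\beta=O(2^mk^2A)$ bound the mass of $e_1+e_2$. Since $2^{-j-J}\le q_n\le\frac12$, (14) gives $\beta\le q_n^3$. So (22) applies, and it also proves that the series in (18) converges absolutely.

Expand (21) in $e_1$ and $e_2$, using $W_h\le W_1$ in the terms of positive order.

- The terms of order zero sum to $1-2^m\delta_n(h)$, by (19).
- The terms of order at least two sum to at most $4\beta$.
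- The first-order terms in $e_1$ sum to $O(2^{j+J}\varepsilon)$.
- The first-order terms in $e_2$ sum to at most $\beta\exp(O(\ell^{3/8}\log\ell))$.

To check the last item, note that $1/q_{K+1}=2^{j+\kappa^3+1}$. If $n\le K$, the bound follows directly from (22). If $n>K$, the vertex carrying $e_2$ lies in the subtree of exactly one terminal vertex $v_0$, and that subtree has $S\le K$. By (22), the total weight of such marked subtrees is at most $2\beta/q_{K+1}$. For each of them, the total weight of the possible remainders of the tree is $\sum_r\mathbb P(\mathcal E_r)$, which Lemma 2.5(ii) bounds.

Since $2^{j+J}\varepsilon\le A$, we conclude from (18) that

$$\|y_n(h)-y_k(g)\|\le2^{-m}-\delta_n(h)+A\exp\big(O(\ell^{3/8}\log\ell)\big).$$

As $\|R_k(g)\|\le e^{2\eta}2^m$, the Banach lemma and (14) show that $R_n(h)$ exists and has norm at most $(\delta_n(h)-A\exp(\ell^{2/5}))^{-1}$. This proves (20). ∎

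We return to the operator $F$. The theorems are stated without normalization.

THEOREM 2.7. *For every $p\in(0,2)$ there is $\varepsilon_p\in(0,4^{-1/p}]$ with the following property. Assume (2)–(5), $U(x_0,1/c)\subseteq D$, and Condition D, that is,*

$$\frac d{c^2}\le\varepsilon_p,\qquad a\le\Big(1-\Big(\frac d{c^2}\Big)^p\Big)\Big(\frac1{2c}+\frac{2(c-b)^3}{3d^2}\Big).$$

*Then the iteration (1) is well defined, stays in $U(x_0,1/c)$, and converges quadratically to a zero $x^*\in\overline U(x_0,r_1/c)$. This is the only zero in $D\cap U(x_0,r_2/c)$, where $r_1,r_2$ are the normalized radii of Lemma 2.1.*

*Moreover, let $\Delta=\min\{\frac12,\sqrt{1-a/\bar a}\}$, and let $N$ be the least integer with $2^N\Delta\ge8$. Then*

$$c\|x_n-x^*\|\le2^{1-n}\quad(n\ge0),\qquad c\|x_n-x^*\|\le\Delta\,4^{-2^{n-N}}\quad(n\ge N).\tag{23}$$

*Proof.* Existence and uniqueness follow from Lemma 2.1. For the rest, we may increase $a$ to $(1-\Delta^2)\bar a$.

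The points $y_n=y_n(h_1)$ are the Newton iterates of $Q$. Put $\gamma=\varepsilon^{(2-p)/8}$. By Lemmas 2.3 and 2.6 and by (14), for $n\le N$,

$$\|s_n\|\le(1+\gamma)2^{-n-1},\qquad\|y_n\|\le1-(1-\gamma)2^{-n},\qquad\|y_n-x^*\|\le2^{-n}.$$

These bounds also hold in the original norm, which we now use again.

Put $\xi_n=x_n-y_n$ and $\zeta_n=2^n\|\xi_n\|$, so that $\zeta_0=0$. Suppose that $n<N$ and $\zeta_n\le\gamma$. Then $\|x_n\|\le1-(1-2\gamma)2^{-n}$. Hence $x_{n+1}$ is defined and $\|F'(x_n)^{-1}\|\le2^n/(1-2\gamma)$. We have

$$F'(x_n)\xi_{n+1}=-F(x_n)-F'(x_n)(y_{n+1}-x_n).$$

By (8), replacing $F$ by $Q$ on the right changes it by $O(\varepsilon4^{-n})$. Since $Q(y_{n+1})=\frac12F''(0)(s_n,s_n)$, the expression obtained is

$$F''(0)(s_n,\xi_n)-\tfrac12F''(0)(\xi_n,\xi_n).$$

It follows that

$$\zeta_{n+1}\le\frac{1+2\gamma}{1-2\gamma}\,\zeta_n+O(\varepsilon).$$

Since $N\gamma\le1$, induction gives $\zeta_n=O(N\varepsilon)\le\gamma$ for all $n\le N$. Thus $\|x_n-x^*\|\le2^{1-n}$ for $n\le N$, and in particular $\|x_N-x^*\|\le\Delta/4$.

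By (6), $1-\|x^*\|\ge(1-O(\varepsilon))\Delta$. On $\overline U(x^*,\Delta/4)$ we therefore have $1-\|x\|\ge2\Delta/3$ and $\|F''(x)\|\le1+\varepsilon$. Taylor's formula gives $\|x_{n+1}-x^*\|\le\|x_n-x^*\|^2/\Delta$ for $n\ge N$, and (23) follows. ∎

THEOREM 2.8. *Let $E_1=E_2=\mathbb R$ and assume (2)–(5). Under Condition E, the iteration (1) stays in $U(x_0,1/c)$ and converges to the unique zero of $F$ in $\overline U(x_0,1/c)$. Conversely, if*

$$d>3c^2+c\sqrt{9c^2+(c-b)^2},$$

*then some $F\in C^2(\mathbb R)$ satisfies (2)–(4) with $a<\bar a$ and has a Newton sequence that ends in a two-cycle.*

*Proof.* Normalize as before and put $\bar d=3+\sqrt{9+(1-b)^2}$, so that $\bar d^2=6\bar d+(1-b)^2$. By reflection we may assume $F(0)<0$. Let

$$\varphi(x)=\int_x^1(1-\omega),\qquad\Phi(x)=x-F(x)/F'(x).$$

The function $F$ is strictly increasing on $[-1,1]$, and $-F\le\varphi$ on $[0,1]$. So it has a unique zero $x^*\in(0,1]$, and $x<\Phi(x)<1$ for $0\le x<x^*$. We claim that

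$$0\le x<x^*<y\le\Phi(x)\quad\Longrightarrow\quad\Phi(y)>x.\tag{24}$$

Suppose not, and put $s=y-x$, $\alpha=F'(x)$, $\beta=F'(y)$. Then $s\alpha\le-F(x)\le\varphi(x)$ and $s\beta\le F(y)$. Consequently

$$H:=\int_x^yF'-\tfrac s2(\alpha+\beta)\ge\tfrac s2(\alpha+\beta).\tag{25}$$

*Case $x\ge\tau/2$.* On $[x,1]$ we have $\omega'\ge1$ almost everywhere, so $\varphi\le(1-\omega)^2/2$ there. This gives $\alpha\ge1-\omega(x)\ge2s$. Also

$$\varphi(y)\ge\int_x^y(\omega(t)-\omega(x))\,dt\ge s^2/2,$$

so $\beta\ge1-\omega(y)\ge s$.

Put $\nu=F''(0)+(\alpha-\beta)/s$. The difference between $F'$ and its chord on $[x,y]$ vanishes at both ends, and its slope lies strictly between $\nu-\bar d$ and $\nu+\bar d$. Comparison with the triangle having these slopes gives $H<s^2(\bar d^2-\nu^2)/(4\bar d)$. By (25),

$$2\bar d(\alpha+\beta)/s+\nu^2<\bar d^2 .$$

The left side is convex in $(\alpha,\beta)$. Its partial derivatives at $(2s,s)$ are nonnegative, because $1-b\le1+F''(0)\le2$. So it is at least $6\bar d+(1-b)^2=\bar d^2$, a contradiction.

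*Case $x<\tau/2$.* Put $\theta=1-b=d\tau/2\le1$. Since $\bar a-\varphi(x)\ge3x/4\ge\bar a\,\omega(x)$, we have

$$s\le\frac{\varphi(x)}{1-\omega(x)}\le\bar a=\frac12+\frac{\theta\tau^2}6.$$

Also $2\alpha\ge2-2\omega(\tau/2)=2-\tau+\theta\tau/2$. Integration by parts gives

$$H=\int_x^y(F''(t)-F''(0))\Big(\frac{x+y}2-t\Big)dt\le\Big(1+\frac{ds}2\Big)\frac{s^2}4 .$$

With (25), this yields

$$ds^2/2>2\alpha-s\ge\tfrac32-\tau+\theta\tau/3 .$$

If $\tau\le1/2$, then $s\le13/24$ and $d<6.2$, so $ds^2/2<1$, a contradiction. If $1/2<\tau\le1$, then $s\le2/3$, and

$$\frac{ds^2}2-\frac{\theta\tau}3\le\frac4{9\tau}-\frac\tau3<\frac32-\tau,$$

again a contradiction. This proves (24).

By (24), the iterates stay in $[0,1)$, and those to the left of $x^*$ increase. If the sequence eventually stays on one side of $x^*$, it is eventually monotone. Its limit is then $x^*$, since $|F(x_n)|\le2|x_{n+1}-x_n|$.

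Otherwise $x^*<1$ and the left iterates increase to some $x\le x^*$. The last iterates of the excursions to the right have a cluster point $y\in[x^*,\Phi(x)]$ with $\Phi(y)=x$. By (24), $x=x^*$. Each right iterate is at most the image under $\Phi$ of the preceding left iterate, so the whole sequence converges.

For the converse, let $d>\bar d$, so that $\tau<1$. Take $F_\gamma$ from (7) with $a=\bar a-\gamma$. As $\gamma\to0$, it tends to $-\varphi$ in $C^1[0,1]$. The Newton iterates of $-\varphi$ increase to $1$, and $\varphi(x)=(1-x)^2/2$ for $x\ge\tau$.

Fix a large $n$, let $x,y$ be the $n$th and $(n+1)$st iterates of $F_\gamma$, and put $s=y-x$ and $L=d\cdot x$. For small $\gamma$ we have $x>\tau$ and $ds\le x$, and $L$ exceeds $\bar d$ by a fixed amount. Moreover,

$$F_\gamma(y)=-s^2/2,\qquad F_\gamma'(y)=(1+o(1))s\quad(\gamma\to0).$$

The triangle over $[x,y]$ with slopes $1-b\pm L$ has area $s^2(L^2-(1-b)^2)/(4L)>3s^2/2$. So for small $\gamma$ there is a $C^1$ function $\psi\ge0$, supported in $(x,y)$, with

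$$|\psi'-(1-b)|\le L,\qquad\int\psi=s^2/2+sF_\gamma'(y).$$

Since $\psi\le ds\le x$, the function $F(t)=F_\gamma(t)+\int_0^t\psi$ satisfies (2)–(4). Its Newton sequence agrees with that of $F_\gamma$ up to $y$. As $F(y)=sF'(y)$, the sequence then alternates between $x$ and $y$. ∎

## 3. Applications and concluding remarks

REMARK 3.1. Example 1.1 satisfies Condition E, so its Newton sequence converges. For $b=c=1$ and $d=6$, Condition B requires $a\le1/6$ and Condition C requires $a\le0.258\ldots$. On the line, Theorem 2.8 allows every $a\le1/2$.

REMARK 3.2. Let $b=c=1$ and $d\to0$. Condition B requires $1-2a\ge d+O(d^2)$, and Condition C requires $1-2a\ge d/3+O(d^2)$.

The approach of [3]–[6] leads to sequences of the form

$$t_0=0,\qquad t_1=a,\qquad t_{n+1}=t_n+\frac{L_n(t_n-t_{n-1})^2}{2(1-t_n)},$$

where $L_n$ is the constant in the estimate of the $n$th residual. Even with a separate constant for each step, the usual estimates from (2)–(4) have $L_1\ge1$ and $L_n\ge1+da$ for $n\ge2$.

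Put $I_n=(1-t_n)^2-L_n(t_n-t_{n-1})^2$. Then $I_1\le1-2a$, and

$$I_n=(1-t_{n+1})^2-(t_{n+1}-t_n)^2,\qquad I_{n+1}=I_n-(L_{n+1}-1)(t_{n+1}-t_n)^2 .$$

If $t_n<1$ for all $n$, then $I_n$ decreases to a nonnegative limit. So $I_2\ge0$, which forces

$$1-2a\ge\frac{d\,a^5}{4(1-a)^2}.$$

Every criterion obtained from such a sequence therefore requires $1-2a\ge(1/32-o(1))d$, and fails in Example 1.1. For small $d$, Theorem 2.7 requires only $1-2a\ge d^p$, with any fixed $p<2$.

REMARK 3.3. Theorem 2.7 extends to the Hölder case of [2, Remark 3.3], and to any modulus of continuity. Its proof uses (4) only through (6) and a bound on $F''(x)-F''(x_0)$ over the ball. Taking $\omega(t)=t$, we may therefore replace (4) and (5) by

$$\|\Gamma[F''(x)-F''(x_0)]\|\le\varepsilon c\qquad(x\in U(x_0,1/c)).$$

Newton's method then converges whenever $0<\varepsilon\le\varepsilon_p$ and $2ca\le1-\varepsilon^p$.

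REMARK 3.4. By Lemma 2.1 and Theorem 2.7, in the range (5) the optimal convergence threshold over all Banach spaces lies between $(1-\varepsilon^{2-o(1)})\bar a$ and $\bar a$ as $\varepsilon\to0$, uniformly in $b$. This determines the threshold to first order in $\varepsilon$.

The result is asymptotic. The constant $\varepsilon_p$ supplied by the proof is very small, and we have not computed it. We do not claim that the exponent $2$ is optimal, and for large $\varepsilon$ our improvement concerns only the real line.

## References

[1] D. J. Aldous and A. Bandyopadhyay, *A survey of max-type recursive distributional equations*, Ann. Appl. Probab. 15 (2005), 1047–1110.

[2] I. K. Argyros, *A new Kantorovich-type theorem for Newton's method*, Appl. Math. (Warsaw) 26 (1999), 151–157.

[3] I. K. Argyros, *On the Newton–Kantorovich hypothesis for solving equations*, J. Comput. Appl. Math. 169 (2004), 315–332.

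[4] I. K. Argyros and S. George, *Kantorovich-like convergence theorems for Newton's method using restricted convergence domains*, Numer. Funct. Anal. Optim. 40 (2019), 303–318.

[5] I. K. Argyros and S. Hilout, *Weaker conditions for the convergence of Newton's method*, J. Complexity 28 (2012), 364–387.

[6] I. K. Argyros and S. Hilout, *On Newton's method using recurrent functions under hypotheses up to the second Fréchet derivative*, Rev. Anal. Numér. Théor. Approx. 41 (2012), 99–113.

[7] A. Dubin, *An improved convergence theorem for the Newton method under relaxed continuity assumptions*, arXiv:1503.03543.

[8] J. Esparza, S. Kiefer and M. Luttenberger, *Newtonian program analysis*, J. ACM 57 (2010), art. 33.

[9] J. A. Ezquerro, D. González and M. A. Hernández, *A general semilocal convergence result for Newton's method under centered conditions for the second derivative*, ESAIM Math. Model. Numer. Anal. 47 (2013), 149–167.

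[10] J. M. Gutiérrez, *A new semilocal convergence theorem for Newton's method*, J. Comput. Appl. Math. 79 (1997), 131–145.

[11] Z. Huang, *A note on the Kantorovich theorem for Newton iteration*, J. Comput. Appl. Math. 47 (1993), 211–217.

[12] W. Kahan, *No period two implies convergence, or why use tangents when secants will do?*, Memorandum UCB/ERL M79/61, University of California, Berkeley, 1979.

[13] L. V. Kantorovich and G. P. Akilov, *Functional Analysis*, Pergamon Press, Oxford, 1982.

[14] R. Khanfir, *Fluctuations of the Horton–Strahler number of stable Galton–Watson trees*, arXiv:2401.13771.

[15] C. Pivoteau, B. Salvy and M. Soria, *Algorithms for combinatorial systems: well-founded systems and Newton iterations*, arXiv:1109.2688, §6.4.

[16] X. Wang, *Convergence of Newton's method and inverse function theorem in Banach space*, Math. Comp. 68 (1999), 169–186.
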